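# The Number of Variable Fixing Iterations for Random Separable Convex Quadratic Knapsack Problems

Claude

*Autonomous unpublished manuscript*

This paper determines how the Hessian diagonal governs the number $K$ of iterations that the variable fixing algorithm needs to solve a random quadratic knapsack problem exactly. The diagonal $\mathbf d\ge\mathbf 0$ is bounded but otherwise arbitrary. The other coefficients are bounded and i.i.d. across the $n$ variables, the right side is uniform on its feasible range, and the optimal multiplier is assumed to fall where the break points have a positive, regular density. Let $M=4+\sum_i\min\{1,1/(nd_i)\}$. We prove that, in probability, $K$ has order $\log M+\log\log n$ from every start other than the exact multiplier. If the nonzero $d_i$ are at least a constant times $1/n$, then $K=\log_2M+O(\log\log n)$. On the first test set of Davis, Hager, and Hungerford, $K$ is asymptotic to $3\log_2\log_2n$ from the default start, and to $2\log_2\log_2n$ from a guess with polynomially small nonzero error. Finally, switching to a heap-based search gives time $O(n\log\log n)$ in this model for every diagonal, while variable fixing alone can take time of order $n\log n$.

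Categories and Subject Descriptors: Mathematics of Computing [**Continuous optimization**]: Quadratic programming

Additional Key Words and Phrases: continuous quadratic knapsack, variable fixing, probabilistic analysis, warm start, heap

## 1. INTRODUCTION

Our subject is the *separable convex quadratic knapsack problem*

$$\min_{\mathbf x\in\mathbb R^n}\left\{\tfrac12\mathbf x^{\mathsf T}\mathbf D\mathbf x-\mathbf y^{\mathsf T}\mathbf x:\quad\boldsymbol\ell\le\mathbf x\le\mathbf u,\quad\mathbf a^{\mathsf T}\mathbf x=b\right\},\tag{1}$$

where $\mathbf D$ is a diagonal matrix with diagonal $\mathbf d\ge\mathbf 0$, the bounds $\boldsymbol\ell<\mathbf u$ are finite, and $\mathbf a>\mathbf 0$. It arises in resource allocation and as the projection step of gradient methods.

Algorithms for (1) search for the multiplier $\lambda^*$ of the linear constraint. They use sorting [Helgason et al. 1980], medians [Brucker 1984], secant steps [Dai and Fletcher 2006], or Newton steps [Cominetti et al. 2014; Secchin and Silva 2026]. The variable fixing algorithm [Bitran and Hax 1981; Michelot 1986; Kiwiel 2008] instead drops the bounds, solves the relaxed problem, fixes some variables at bounds, and repeats. In [Davis et al. 2016], Davis, Hager, and Hungerford extend it to diagonals with zero entries. Their code NAPHEAP follows a few Newton-type iterations with a heap-based break point search.

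Examples on which variable fixing takes order $n$ iterations appear in [Cominetti et al. 2014; Condat 2016; Davis et al. 2016]. For a related method, Liu, Xie, and Yang [Liu et al. 2026] show that a run of this length needs superexponentially small gaps in the data, provided the weight ratio and the number of deletions per pass are bounded. Wang, Chen, and Xia [Wang et al. 2026] give minimax rates for finding the root of a concave function with controlled slopes. The dual derivative of (1), however, is in general neither concave nor continuous.

The closest probabilistic work that we know is [Dai and Chen 2024], where Dai and Chen obtain linear average time for Michelot's simplex projection with i.i.d. uniform inputs. There $\mathbf D=\mathbf I$, the bounds are one-sided, and almost all variables are eventually fixed. In the usual test problems for (1), a positive fraction of the variables stay free. Every iteration then costs order $n$, so the iteration count determines the running time.

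The experiments in [Davis et al. 2016] raise a question. The authors observe that large random instances have an almost deterministic and fairly linear dual derivative. Yet variable fixing takes 10 iterations on such an instance, and still takes 8 from a guess with six correct digits (their Tables I and II). For zero diagonal entries, they prove finite termination without a rate. What determines the iteration count on random data, and how much can a good guess save?

We show that the order of the count $K$ depends on $\mathbf d$ through the single number

$$M=4+\sum_{i=1}^n\min\left\{1,\frac1{nd_i}\right\},\tag{2}$$

in which a zero entry contributes 1. The diagonal is any bounded nonnegative vector, the other data follow the random model of Section 3, and $\lambda^*$ is required to lie in a regular interval as defined there. Arithmetic and the stopping test are exact. The following statements hold in probability.

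(1) $K$ has order $\log M+\log\log n$, simultaneously for all starts other than $\lambda^*$ (Theorem 4.1).

(2) If the nonzero $d_i$ are at least a constant times $1/n$, then $K=\log M+O(\log\log n)$. No inexact guess reduces the term $\log M$ (Theorem 5.1).

(3) The leading constants for two test sets of [Davis et al. 2016] are those in Table I (Theorem 6.1).

(4) A parameter-free rule for switching to the heap gives time $O(n\log\log n)$. For some diagonals, variable fixing alone takes time of order $n\log n$ (Proposition 7.1).

Table I. Iteration counts, up to $O(\log\log\log n)$ in probability. An accurate guess has $0<|\lambda_1-\lambda^*|\le n^{-\theta}$ for a fixed $\theta>0$.

| Problem | Default start | Accurate guess |
|---|---|---|
| Test set 4 ($\mathbf D=\mathbf I$), when $-10<\lambda^*<9$ | $2\log\log n$ | $\log\log n$ |
| Test set 1 ($d_i$ uniform on $(0,25]$) | $3\log\log n$ | $2\log\log n$ |
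| Either case, with half the $d_i$ set to 0 | $\log n$ | $\log n$ |

The proofs view the algorithm as repeated splitting of a point set at its weighted mean. Splitting at means occurs in [Dubins 1968] and [Motzkin 1983], and with very unequal weights it resembles selection by random pivots [Hoare 1961]. The balance identity (9) is of the kind used for Newton's method in [Radzik 1992]. Exposing one random coefficient last, as in Lemma 6.2, is familiar from smoothed analysis [Beier and Vöcking 2006].

Section 2 describes the algorithm and Section 3 the random model. Section 4 treats an arbitrary diagonal, and Section 5 finds the coefficient of $\log M$. Section 6 analyzes the test sets, and Section 7 the hybrid method.

**Notation.** Logarithms written $\log$ have base 2, and $n\ge4$. The length of an interval or the size of a finite set is $|S|$. The median of three numbers is denoted by mid, and $s^+=\max\{s,0\}$. The letters $C$ and $c$ are positive constants, independent of $n$, $\mathbf d$, and the start, whose values may change from line to line.

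## 2. OVERVIEW OF VARIABLE FIXING

The dual function of (1) is

$$L(\lambda)=\min\left\{\tfrac12\mathbf x^{\mathsf T}\mathbf D\mathbf x-\mathbf y^{\mathsf T}\mathbf x+\lambda(\mathbf a^{\mathsf T}\mathbf x-b):\boldsymbol\ell\le\mathbf x\le\mathbf u\right\}.$$

Its break points are $p_i=(y_i-d_iu_i)/a_i$ and $q_i=(y_i-d_i\ell_i)/a_i$. The minimizing $x_i$ equals $u_i$ for $\lambda<p_i$, equals $\ell_i$ for $\lambda>q_i$, and satisfies $d_ix_i=y_i-\lambda a_i$ in between. Put $\mathcal Z=\{i:d_i=0\}$. The following is Algorithm 2 of [Davis et al. 2016] with their rule (34), stated in terms of $L$ as in their Remark 4.5.

---

**ALGORITHM 1:** Variable fixing for (1).

Set $\mathcal F_1=\{1,\dots,n\}$ and $b_1=b$. For $k=1,2,\dots$:

**Step 1.** If $k=1$ and a guess is supplied, call it $\lambda_1$. Otherwise set

$$\lambda_k=\frac{\sum_{\mathcal F_k\cap\mathcal Z}a_iy_i}{\sum_{\mathcal F_k\cap\mathcal Z}a_i^2}\ \text{ if }\mathcal F_k\cap\mathcal Z\ne\emptyset,\qquad\lambda_k=\frac{-b_k+\sum_{\mathcal F_k}a_iy_i/d_i}{\sum_{\mathcal F_k}a_i^2/d_i}\ \text{ if }\mathcal F_k\cap\mathcal Z=\emptyset.$$

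**Step 2.** If $\lambda_k$ maximizes $L$, set $K=k$ and stop.

**Step 3.** If $L'(\lambda_k^+)>0$, fix $x_i=\ell_i$ for all $i\in\mathcal F_k$ with $q_i\le\lambda_k$. Otherwise fix $x_i=u_i$ for all $i\in\mathcal F_k$ with $p_i\ge\lambda_k$. Delete these indices to get $\mathcal F_{k+1}$, and subtract their terms $a_ix_i$ from $b_k$ to get $b_{k+1}$.

---

Suppose that a solution $\mathbf x^*$ has $\ell_J<x_J^*<u_J$ for some $J$, as it almost surely does in our model. Then $\lambda^*=(y_J-d_Jx_J^*)/a_J$ is the only maximizer of $L$. A *start* is either the default start, with no guess, or any guess $\lambda_1\ne\lambda^*$. The guess may depend on the instance.

Define the points

$$z_i=\operatorname{mid}(p_i,\lambda^*,q_i)-\lambda^*=\frac{y_i-d_ix_i^*}{a_i}-\lambda^*\tag{3}$$

and the errors $e_k=\lambda_k-\lambda^*$. Let $\alpha_k$ be the largest negative error before iteration $k$ and $\beta_k$ the smallest positive one, with values $-\infty$ and $\infty$ if there are none. We call $(\alpha_k,\beta_k)$ the *bracket* and put

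$$\sigma_k=\beta_k-\alpha_k,\qquad\rho_k=\max\{-\alpha_k,\beta_k\}.$$

Iteration $k$ has *type* 0 if $\mathcal F_k$ meets $\mathcal Z$, and type 1 otherwise. Set $(\omega_i^0,\omega_i^1)=(1,0)$ for $i\in\mathcal Z$ and $(\omega_i^0,\omega_i^1)=(0,1/(nd_i))$ for $i\notin\mathcal Z$. For $\nu=0,1$ and $S\subset\mathbb R$, define the weights

$$w_i^\nu=a_i^2\omega_i^\nu,\qquad w^\nu(S)=\sum_{i:\,z_i\in S}w_i^\nu.$$

LEMMA 2.1. *We have $\mathcal F_k=\{i:\alpha_k<z_i<\beta_k\}$. If iteration $k$ has type $\nu$ and $\lambda_k$ is not a guess, then*

$$e_k=\sum_{i\in\mathcal F_k}w_i^\nu z_i\Big/\sum_{i\in\mathcal F_k}w_i^\nu.\tag{4}$$

PROOF. If $e_k<0$, then $q_i\le\lambda_k$ is equivalent to $z_i\le e_k$, and it implies $x_i^*=\ell_i$. The case $e_k>0$ is symmetric. This gives the formula for $\mathcal F_k$ and shows that $b_k=\sum_{\mathcal F_k}a_ix_i^*$. Substituting in Step 1 and using (3) gives (4). □

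Thus $e_k$ lies in the bracket and, unless it is zero, replaces the end with the same sign. Every nonzero mean fixes a variable, so $K\le n+1$.

## 3. THE RANDOM MODEL

Fix $\bar d>0$ and let $\mathbf d\in[0,\bar d]^n$ be arbitrary. The vectors $(a_i,y_i,\ell_i,u_i)$ are independent copies of a bounded random vector $(a,y,\ell,u)$ with $a>0$ and $\ell<u$. The conditional density of $y$ given $(a,\ell,u)$ is assumed to exist and be uniformly bounded. As in the test sets below, $b$ is uniform on $[\mathbf a^{\mathsf T}\boldsymbol\ell,\mathbf a^{\mathsf T}\mathbf u]$.

For $t\in\mathbb R$ and $\delta\in[0,\bar d]$, put $z=\operatorname{mid}((y-\delta u)/a,\ t,\ (y-\delta\ell)/a)-t$. The density bound gives

$$\Pr(z\in S\mid a)\le C|S|\ \text{ if }0\notin S,\qquad\Pr(z=0)\le C\delta.\tag{5}$$

We call a compact interval $I$ *regular* if there are $\eta\in(0,1]$ and a function $f$ such that, for all $t\in I$, all $\delta\in[0,\bar d]$, and all intervals $S\subset[-\eta,\eta]\setminus\{0\}$,

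$$\Pr(z\in S,\ a\ge\eta)\ge\eta|S|,\qquad\Pr(z=0,\ a\ge\eta)\ge\eta\delta,\tag{6}$$

$$\left|\mathbb E[a^2\mathbf 1_{z\in S}]-f(t)|S|\right|\le\eta^{-1}|S|\left(\delta+\sup_{s\in S}|s|\right).\tag{7}$$

Taking $\delta=0$ and shrinking $S$ to the origin shows that $\eta^3\le f(t)\le C$.

*Test set 4* of [Davis et al. 2016] has $a=d_i=u=1$, $\ell=0$, and $y$ uniform on $[-10,10]$. Every compact interval in $(-10,9)$ is regular, with $\bar d=1$ and $f=1/20$.

*Test set 1* has, after the sign changes that make $a$ positive, $a$ uniform on $(0,25]$ and $y$ uniform on $[-25,25]$. We take $\ell<u$ to be two sorted uniform draws from $[-15,15]$. The $d_i$ are uniform on $(0,25]$, all draws are independent, and we condition on $\mathbf d$.

For this set every compact interval is regular. Given $(a,\ell,u)$, the density of $z$ at $s>0$ is $(a/50)\mathbf 1\{|a(t+s)+\delta u|\le25\}$, with $\ell$ in place of $u$ for $s<0$. Restricting $a$ to a small range $[a_0,2a_0]$, and $u$ and $-\ell$ to $[1/4,1/2]$, gives (6). The indicator differs from $\mathbf 1\{|at|\le25\}$ only if $\big|a|t|-25\big|\le25|s|+15\delta$, an event of probability $O(|s|+\delta)$. This gives (7).

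Fix a regular interval $I$. A statement holds *typically* if, for each $\epsilon>0$, its constants can be chosen so that

$$\Pr(\lambda^*\in I\text{ and the statement fails})\le\epsilon\quad\text{for all }n\text{ and }\mathbf d.$$

The constants may depend on $\epsilon$, $I$, $\bar d$, and the distribution. Since $1\le K\le n+1$, we may assume in the proofs that $n$ is large. In estimates such as $C\xi$ or $C\Lambda^{-1/2}$, the constant does not depend on the displayed parameter.

The multiplier $\lambda^*$ depends on all the data. To remove this dependence we use a second law $\mathbb Q$. Draw the data as before, then draw an index $J$ uniformly and $x_J^*$ uniformly from $(\ell_J,u_J)$. Put $\lambda^*=(y_J-d_Jx_J^*)/a_J$, let the other $x_i^*$ be the minimizers in $L(\lambda^*)$, and put $b=\mathbf a^{\mathsf T}\mathbf x^*$.

LEMMA 3.1. *A statement that holds typically under $\mathbb Q$ holds typically in the original model.*

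PROOF. Almost surely the ratios $y_i/a_i$, $i\in\mathcal Z$, are distinct. The solution $\mathbf x^*(b)$ is then unique and componentwise nondecreasing in $b$. Hence $db=\sum_ja_j\,dx_j^*(b)$ as measures. The $j$th term has mass $v_j=a_j(u_j-\ell_j)$, and under it $x_j^*$ is uniform. So the original model results from the construction of $\mathbb Q$ when $J$ is drawn with probabilities proportional to the $v_j$.

Its density with respect to $\mathbb Q$ is $nv_J/\sum_jv_j$. Let $\bar v$ be an upper bound for the $v_j$. The density is at most $R$ unless at least half of the $v_j$ are below $2\bar v/R$. By Markov's inequality, every event $\mathcal E$ satisfies

$$\Pr(\mathcal E)\le R\,\mathbb Q(\mathcal E)+2\Pr(v_1<2\bar v/R).$$

The last term tends to 0 as $R\to\infty$, uniformly in $n$. □

From now on we work under $\mathbb Q$. For events that concern only $J$, we use its uniform distribution. All other probabilities are conditional on $J$, its data, and $x_J^*$, with $t=\lambda^*\in I$. Then $z_J=0$, and the pairs $(a_i,z_i)$, $i\ne J$, are independent and satisfy (5)–(7) with $\delta=d_i$.

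By (5), a sum of terms $w_i^\nu z_i$ almost surely vanishes only if every term vanishes. Therefore

$$\text{an iteration }k\text{ of type }\nu\text{ is not the last if }w_i^\nu z_i\ne0\text{ for some }i\in\mathcal F_k.\tag{8}$$

## 4. PERFORMANCE FOR AN ARBITRARY DIAGONAL

Let $M$ be given by (2), and put $\Gamma=\log\log(4+n/M)$.

THEOREM 4.1. *In the model of Section 3, typically, for every start,*

$$c(\log M+\log\log n)\le K\le C\log M+2\Gamma.$$

The proof rests on five lemmas. They show that convergence is linear until the bracket has length about $1/M$, and essentially quadratic at each end after that. The weights may differ by arbitrary factors, so no law of large numbers is available in the first phase. The following comparison takes its place.

For an interval $S\subset[-\eta,\eta]\setminus\{0\}$, define

$$\phi_i^\nu(S)=\frac{\omega_i^\nu}{\omega_i^\nu+\sum_{j\ne i:\,z_j\in S}w_j^\nu},$$

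with $0/0=0$. This quantity is independent of $(a_i,z_i)$.

LEMMA 4.2.

(1) *We have $\sum_{i\ne J}\mathbb E\phi_i^\nu(S)\le\eta^{-3}/|S|$.*

(2) *Let $\mathcal G$ be a set of indices with $z_i\notin S$, and let $\gamma>0$. If $\sum_{\mathcal G}\omega_i^\nu$ is positive and at least $\gamma w^\nu(S)$, then $\sum_{\mathcal G}\phi_i^\nu(S)\ge\gamma/(1+\gamma)$.*

PROOF. If $z_i\in S$, $a_i\ge\eta$, and $\omega_i^\nu>0$, then $w_i^\nu/w^\nu(S)\ge\eta^2\phi_i^\nu(S)$. The left sides sum to at most 1. Taking expectations and using independence and (6) gives Part 1. In Part 2, every denominator is at most $\sum_{\mathcal G}\omega_i^\nu+w^\nu(S)$. □

LEMMA 4.3. *For $0<h\le\eta$, the number of errors with $h/2<|e_k|\le h$ is bounded, for all starts at once, by a random variable with mean at most $C$. The same is true of the number with $|e_k|>\eta$.*

PROOF. By symmetry it suffices to count positive errors. Discard the first one in the range considered. For each of the others, let $\nu$ be its type and $\mathcal G_k=\mathcal F_k\setminus\mathcal F_{k+1}$. By (4), $\mathcal G_k$ has positive $w^\nu$-weight and

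$$\sum_{i\in\mathcal G_k}w_i^\nu(z_i-e_k)=\sum_{i\in\mathcal F_{k+1}}w_i^\nu(e_k-z_i).\tag{9}$$

For the range $(h/2,h]$, take $S=(0,h/4]$. Since $\beta_k\le h$, the points of $\mathcal G_k$ lie in $(h/2,h]$. The left side of (9) is at most $Ch\sum_{\mathcal G_k}\omega_i^\nu$, and the right side is at least $(h/4)w^\nu(S)$. The sets $\mathcal G_k$ are disjoint, so by Lemma 4.2(2) their number is at most

$$C\sum_{\nu=0}^1\sum_{i\ne J}\mathbf 1\{h/2<z_i\le h\}\,\phi_i^\nu(S).$$

By independence, (5), and Lemma 4.2(1), this has bounded mean.

For the range $(\eta,\infty)$, take $S=(0,\eta/2]$. The products $a_iz_i$ are bounded by (3), so the left side of (9) is at most $C\sum_{\mathcal G_k}\omega_i^\nu$. The right side is at least $(\eta/2)w^\nu(S)$. The same argument now applies without the indicator. □

By Markov's inequality, for each $r\in(0,1]$ and $R\ge2$, typically

$$\#\{k:|e_k|>r\}\le C\log(2/r),\qquad\#\{k:r<|e_k|\le Rr\}\le C\log R,\tag{10}$$

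with $C$ independent of $r$ and $R$.

For a lower bound, we show that the bracket rarely skips a scale. Call $r$ a *$\Lambda$-barrier* if, for every start, no iteration with $\rho_k\ge\Lambda r$ is the last, and at most one such iteration has $|e_k|\le r$. Two small errors are needed to make both ends of the bracket small. Hence at a barrier

$$\rho_k\ge\Lambda r\quad\Longrightarrow\quad\rho_{k+1}>r.\tag{11}$$

LEMMA 4.4. *If $\Lambda\ge16$ and $1/M\le r\le\eta/\Lambda$, then the probability that $\lambda^*\in I$ and $r$ is not a $\Lambda$-barrier is at most $C\Lambda^{-1/2}$.*

PROOF. Put $U=[-r,r]$ and $S_\pm=\pm[4r,\Lambda r)$. We first show that $r$ is a barrier if one of the following holds for both signs:

(i) $w^0(S_\pm)>w^0(U)$;

(ii) $w^0(U)=0$ and $w^1(S_\pm)>w^1(U)$.

Suppose that $\rho_k\ge\Lambda r$, say $\beta_k\ge\Lambda r$. In both cases (8) gives $k<K$. If an earlier error lay in $U$, then $\alpha_k\ge-r$, and we must show that $e_k>r$. For a type 0 iteration under (ii), all points of positive weight exceed $r$. In the remaining cases the type $\nu$ satisfies $w^\nu(S_+)>w^\nu(U)$, and

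$$\sum_{i\in\mathcal F_k}w_i^\nu(z_i-r)\ge3r\,w^\nu(S_+)-2r\,w^\nu(U)>0.$$

It remains to estimate the probability of (i) or (ii). Let $m_\nu=\sum_i\min\{1,\omega_i^\nu\}$, so that $M=4+m_0+m_1$. If $m_\nu\ge2$, the sum

$$\sum_{i\ne J}\min\{1,\omega_i^\nu\}\mathbf 1\{z_i\in S_\pm,\ a_i\ge\eta\}$$

has mean at least $c\Lambda rm_\nu$ and variance at most its mean. By Chebyshev's inequality,

$$w^\nu(S_\pm)\ge c\Lambda rm_\nu\quad\text{except with probability }C/(\Lambda rm_\nu).\tag{12}$$

*Case 1.* Suppose that $rm_0\ge\Lambda^{-1/2}$. Then $m_0\ge4$ and $\mathbb Ew^0(U)\le C(rm_0+1)\le C\Lambda^{1/2}rm_0$. By (12) and Markov's inequality, (i) fails with probability at most $C\Lambda^{-1/2}$.

*Case 2.* Suppose that $rm_0<\Lambda^{-1/2}$. Then $rm_1=rM-4r-rm_0\ge1/2$. Also $1/n\le2/M\le2r$. The probability that $w^0(U)>0$ is at most $Crm_0+m_0/n\le C\Lambda^{-1/2}$. By (12), $w^1(S_\pm)\ge c\Lambda$ except with probability $C/\Lambda$.

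The indices $i\ne J$ with $z_i=0$ and $d_i>r$ have expected total weight at most $C$, by (5). Their weight is therefore below $w^1(S_\pm)/2$ except with probability $C/\Lambda$.

Let $\mathcal G$ contain the other indices with $z_i\in U$. Each $i\ne J$ belongs to $\mathcal G$ with probability at most $Cr$. If $\mathcal G$ has weight at least $w^1(S_\pm)/2>0$, then $\sum_{\mathcal G}\phi_i^1(S_\pm)\ge c$ by Lemma 4.2(2). By Lemma 4.2(1), this sum has mean at most $C/\Lambda+\mathbb E\phi_J^1(S_\pm)$.

Except with probability $\Lambda^{-1/2}+1/n\le C\Lambda^{-1/2}$, at least $n\Lambda^{-1/2}$ indices $i\ne J$ have $\omega_i^1\ge\omega_J^1$. These indices satisfy $\phi_i^1\ge\phi_J^1$, so Lemma 4.2(1) gives

$$\mathbb E\phi_J^1(S_\pm)\le\frac{C}{\Lambda^{1/2}rn}\le C\Lambda^{-1/2}.$$

Markov's inequality now shows that (ii) fails with probability at most $C\Lambda^{-1/2}$. □

We turn to scales below $1/M$. Call $i$ *light* if $d_i\ge1/n$. At most $M$ indices are not light. The light ones have $\omega_i^1\le1$ and $\sum\omega_i^1\le M$.

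LEMMA 4.5. *Fix $\theta>0$. Typically, for every start, at most $\Gamma+C$ errors of each sign satisfy $0<|e_k|\le1/M$, and at most $C$ errors satisfy $0<|e_k|\le n^{-\theta}/M$.*

PROOF. Consider positive errors, and let $\xi>0$ be small. Except with probability $C\xi$, no point lies in $(0,\xi/n]$. Then at most one error lies there, since no positive point survives it. If $M\ge\xi n$, both claims follow from (10).

Suppose that $M<\xi n$. The sum of $\omega_i^1\mathbf 1\{z_i=0,\ a_i\ge\eta\}$ over light $i\ne J$ has mean at least $\eta/2$ and variance at most $CM/n$. The expected weight of the light points in $(0,2^{-j}/M]$ is at most $C2^{-j}$. Hence, except with probability $C\xi$, all of the following hold:

- $w^1(\{0\})\ge\eta^3/4$;
- every point in $(0,\xi/M]$ is light;
- for every integer $j\ge1$, the light points in $(0,2^{-j}/M]$ have weight at most $j^22^{-j}/\xi$.

Let $\beta_k=2^{-s}/M\le\xi/M$ and $e_k=2^{-s'}/M>0$. The iteration has type 1, since no index of $\mathcal Z$ has its point in $(0,\beta_k)$. By (4),

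$$e_k\le\beta_k\,w^1((0,\beta_k))/w^1(\{0\}).$$

Thus, for $s$ above a constant $s_0$ depending on $\xi$,

$$s'\ge2s-2\log s-C\ge2s(1-s^{-1/2})\ge3s/2.$$

Let $s_1\ge s_0$ be the exponent of a positive error, and let $s_2,s_3,\dots$ be those of the later ones. They grow geometrically, so $\prod_j(1-s_j^{-1/2})\ge c$ and $s_j\ge c2^js_1$. At most one of them exceeds $\log(n/(\xi M))$. Their number is therefore at most $\Gamma+C$, and at most $C$ if $s_1\ge\theta\log n$. The errors with exponents in $[0,s_0)$ are covered by (10). □

LEMMA 4.6. *Typically, for every start, at least $\Gamma-\log\log M-C$ iterations have $\rho_k\le1/M$.*

PROOF. The claim is trivial if $M>n^{1/4}$. Otherwise put $r=\xi/M$ with $\xi\le\eta$ small, so that $r\ge n^{-1/2}$ for large $n$. Except with probability $C(\xi+M/n)$, all points in $[-r,r]$, including $z_J$, are light. The light points there have bounded expected weight, so typically $w^1([-r,r])\le C$.

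Apply (6), Chebyshev's inequality, and a union bound to the intervals $\pm(2^{-(j+1)/2},2^{-j/2})$. Except with probability $Cn^{-1/2}$, each interval $\pm(h/2,h)$ with $n^{-1/2}\le h\le r$ contains at least $cnh$ points with $a_i\ge\eta$. Each such point has weight at least $\eta^2/(n\bar d)$. Hence $w^1(\pm(h/2,h))\ge ch$.

Let $\rho_k\ge n^{-1/2}$ and $h=\min\{\rho_k,r\}$, say with $\beta_k\ge h$. By (8), $k<K$. Suppose that $\rho_{k+1}<h/4$. Then $\alpha_k\ge-\rho_{k+1}$ and $0<e_k\le\rho_{k+1}$. In particular $k>1$, and the iteration has type 1, since type 0 would give $e_k>r$. Therefore

$$0\ge\sum_{i\in\mathcal F_k}w_i^1(z_i-\rho_{k+1})\ge ch^2-C\rho_{k+1}.$$

In every case $\rho_{k+1}\ge c\min\{\rho_k,r\}^2$, with $c\le1/4$.

Let $k_0$ be the first index with $\rho_{k_0}\le r$. Induction gives $c\rho_{k_0+j}\ge(cr)^{2^{j+1}}$, up to and including the first $j$ with $\rho_{k_0+j}<n^{-1/2}$. This index is reached, and it satisfies $j\ge\log\log n-\log\log M-C$. □

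**Proof of Theorem 4.1.** The upper bound follows from (10) with $r=1/M$ and Lemma 4.5.

For the lower bound, let $r_j=\Lambda^j/M$ and consider $0\le j<\lfloor\log_\Lambda(\eta M)\rfloor$. By Lemma 4.4 and Markov's inequality, at least half of these $r_j$ are barriers, except with probability $C\Lambda^{-1/2}$. Since $\rho_1=\infty$, (11) shows that each barrier $r_j$ yields an iteration with $r_j<\rho_k<r_{j+1}$. Thus typically $K\ge c\log M-C$.

Because $K\ge1$, this gives $\log M\le CK$. Lemma 4.6 then gives $\Gamma\le CK$. Finally, $\log\log n\le\Gamma+\log\log M$. □

*Remark 4.7.* Let the $d_i$ be bounded, i.i.d., and independent of the other data, with $\Pr(d_i\le s)$ of order $s^\gamma$ near 0. Then $M$ has order $n^{1-\gamma}$, $\log n$, or 1 in probability, according as $\gamma<1$, $\gamma=1$, or $\gamma>1$. So the typical order of $K$ drops from $\log n$ for $\gamma<1$ to $\log\log n$ for $\gamma\ge1$. Test set 1 lies exactly at the transition.

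## 5. THE LEADING CONSTANT

We now assume, for a fixed $\kappa\in(0,1]$, that

$$d_i=0\quad\text{or}\quad d_i\ge\kappa/n\qquad\text{for every }i.\tag{13}$$

Constants may also depend on $\kappa$.

THEOREM 5.1. *In the model of Section 3, suppose that (13) holds, and fix $\theta>0$. Typically, for every start,*

$$\log M+(\Gamma-\log\log M)^+-C\le K\le\log M+2\Gamma+C,$$

*and $K\le\log M+\Gamma+C$ for every guess with $|\lambda_1-\lambda^*|\le n^{-\theta}/M$.*

The theorem follows from the next lemma, whose proof shows that the linear phase is essentially bisection. Given a constant $R$, let $k^*$ be the number of iterations with $\sigma_k\ge R/M$ if $M\ge R$, and let $k^*=0$ otherwise.

LEMMA 5.2. *Under (13), typically $|k^*-\log M|\le C$ for every start, for a suitable constant $R\ge8$.*

PROOF. We choose large constants $A$ and $\Lambda$ below and take $R=8\Lambda A^2$. We may assume that $M\ge R$. Put $M_\nu=\sum_i\omega_i^\nu$. By (13), $\omega_i^\nu\le1/\kappa$.

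*Part 1: the weights are nearly uniform.* For $1/M_\nu\le h\le\eta$, define

$$\Delta_\nu(h)=\frac1{M_\nu h}\sup_S\big|w^\nu(S)-f(t)M_\nu|S|\big|,$$

where $S$ ranges over the subintervals of $[-h,h]$. Divide each of $[-h,0)$ and $(0,h]$ into $g=\lceil(M_\nu h)^{1/3}\rceil$ equal cells. Since $\sum_i\omega_i^\nu d_i\le1$, (5) and (7) give $\mathbb Ew^\nu(\{0\})\le C$ and, for each cell $T$,

$$\big|\mathbb Ew^\nu(T)-f(t)M_\nu|T|\big|\le C|T|(1+M_\nu h),\qquad\operatorname{Var}w^\nu(T)\le CM_\nu|T|.$$

An interval consists of whole cells, at most two partial cells, and possibly the origin. Hence

$$M_\nu h\,\mathbb E\Delta_\nu(h)\le C\left(h(1+M_\nu h)+\sqrt{gM_\nu h}+M_\nu h/g+1\right).$$

It follows that $\mathbb E\Delta_\nu(h)\le C(h+(M_\nu h)^{-1/3})$. The sum of $\Delta_\nu(h)$ over the powers of two $h\in[A/M_\nu,2/A]$ therefore has mean at most $CA^{-1/3}$. By taking $A$ large, we can make both sums smaller than any prescribed constant, outside an event of arbitrarily small probability.

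*Part 2: ordinary iterations.* Put $r_1=1/A$ and $r_2=1/(A(1+M_0))$. Define the possibly empty intervals

$$\Sigma_0=[A/M_0,\,r_1],\qquad\Sigma_1=[A/M_1,\,r_2].$$

If $\Sigma_1\ne\emptyset$, then $M_0\le M_1/A^2\le n/(\kappa A^2)$. In that case no index of $\mathcal Z$ has its point in $[-r_2,r_2]$, except with probability $CM_0r_2+M_0/n\le C/A$.

Call iteration $k$ *ordinary* if $\sigma_k\in\Sigma_\nu$ for some $\nu$. Let $h$ be the power of two with $h/2<\sigma_k\le h$. By Part 1, the longer of $(\alpha_k,0)$ and $(0,\beta_k)$ has positive $w^\nu$-weight. So the iteration has type $\nu$ and is not the last. Equation (4) can be written

$$e_k=\alpha_k+\frac{\int_{\alpha_k}^{\beta_k}w^\nu((s,\beta_k))\,ds}{w^\nu((\alpha_k,\beta_k))}.\tag{14}$$

It follows that $\sigma_{k+1}=\frac12\sigma_k(1+O(\Delta_\nu(h)))\le\frac23\sigma_k$. Each pair $(\nu,h)$ thus serves at most two ordinary iterations. By Part 1, any product of the factors $1+O(\Delta_\nu(h))$ over ordinary iterations lies in $[1/2,2]$.

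*Part 3: the other iterations.* Let $k\le k^*$ not be ordinary. If $\sigma_k\le r_2$, then $\sigma_k<A/M_1$, which gives the contradiction $\sigma_kM\le4/A+A<R$. If $r_2<\sigma_k\le r_1$, then $M_0\ge1$ and $\sigma_k<A/M_0\le2A^2r_2$. So we are in one of two cases:

$$\text{(1) }\ \sigma_k>r_1,\qquad\qquad\text{(2) }\ r_2<\sigma_k\le2A^2r_2.$$

In case $j$, put $r=r_j/(2\Lambda)$. If the case can occur, the choice of $R$ gives $r\ge1/M$. By Lemma 4.4, for large $\Lambda$ we may assume that $r$ is a barrier.

The iterations in case $j$ have $\rho_k\ge\Lambda r$. Hence none is the last, each has $\sigma_{k+1}>r$, and all but one have $|e_k|>r$. By (10), there are typically at most $C$ of them. Each reduces $\min\{\sigma_k,1\}$ by a bounded factor.

Parts 2 and 3 give $c2^{-k}\le\min\{\sigma_k,1\}\le C2^{-k}$ for $k\le k^*+1$. The lemma follows because $\min\{\sigma_{k^*},1\}\ge R/M>\sigma_{k^*+1}$. □

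**Proof of Theorem 5.1.** By (10), typically at most $C$ iterations after $k^*$ have $|e_k|>1/M$. Lemmas 4.5 and 5.2 now give the first upper bound. If $|e_1|\le n^{-\theta}/M$, Lemma 4.5 allows only $C$ errors with the sign of $e_1$, which gives the second.

The iterations counted in Lemma 4.6 have $\sigma_k\le2/M$, so they come after $k^*$. This gives the lower bound. □

*Remark 5.3.* If (13) holds and a fixed positive fraction of the diagonal vanishes, then typically $K=\log n+O(1)$ from every start. Far fewer zeros already matter. Setting $\lceil\sqrt n\rceil$ diagonal entries of test set 4 to zero changes $L'/n$ by only $O(n^{-1/2})$, but raises $K$ to $\frac12\log n+O(\log\log n)$. The limiting graph of $L'$ therefore does not determine the iteration count.

## 6. THE TEST PROBLEMS

Write $X_n=O_P(g_n)$ if $X_n/g_n$ is bounded in probability as $n\to\infty$. In test set 4 the law $\mathbb Q$ equals the original law, and $\lambda^*=y_J-x_J^*$ lies in $(-10,9)$ with probability $19/20$.

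THEOREM 6.1. *Fix $\theta>0$, and call a guess accurate if $0<|\lambda_1-\lambda^*|\le n^{-\theta}$.*

(1) *In test set 4, on the event $-10<\lambda^*<9$, the default start gives $K=2\log\log n+O_P(\log\log\log n)$. Every accurate guess gives $K=\log\log n+O_P(1)$.*

(2) *In test set 1, the default start gives $K=3\log\log n+O_P(\log\log\log n)$. Every accurate guess gives $K=2\log\log n+O_P(\log\log\log n)$.*

In test set 4, $M=5$. In test set 1, $M$ has mean $4+(1+\ln(25n))/25$ and bounded variance, and (13) fails with probability at most $\kappa/25$. So there $\log M=\log\log n+O_P(1)$. In both sets $\Gamma=\log\log n+O_P(1)$.

The law of $\lambda^*$ under $\mathbb Q$ does not depend on $n$, so a regular interval captures all but an arbitrarily small part of the stated events. Theorem 5.1 therefore yields every assertion except the lower bounds for the default start. For those, we must exclude an iterate that lands very near $\lambda^*$ through cancellation in (4).

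LEMMA 6.2. *Consider either test set with the default start, and let $G=(\log n)^{12}$. Typically, for all sufficiently large $n$,*

$$|e_k|\ge\min\{\rho_k,1\}^2/G\qquad\text{whenever }\rho_k\ge n^{-1/8}.\tag{15}$$

PROOF. By Theorem 5.1, we need only consider $k\le4\log\log n$. A *pattern* is such an index $k$ together with a choice of signs for the first $k-1$ errors. There are at most $\log^4n$ patterns. All iterations have type 1, and we omit the superscript.

*Test set 1.* Fix a pattern and a number $h=\eta2^{-j}\ge\eta n^{-1/8}/2$, with $j\ge0$ an integer. Let $\mathcal E$ be the event that the run follows the pattern, $\beta_k\ge h$, and $|e_k|\le h^2/\log^{11}n$.

Compare two configurations that differ only in one point, with $0<z_i<z_i'<h$. Suppose that both follow the pattern and have $\beta_k,\beta_k'\ge h$. Then $i$ is unfixed in both runs at every iteration up to $k$. The weighted mean of the points in a bracket is nondecreasing in each end of the bracket. Moving $z_i$ to $z_i'$ raises it by at least $w_i(z_i'-z_i)/w(\mathbb R)$. Since the signs agree, induction shows that both ends of the primed bracket are at least the corresponding unprimed ends, and that

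$$e_k'-e_k\ge w_i(z_i'-z_i)/w(\mathbb R).\tag{16}$$

Let $\mathcal H=\{i\ne J:d_i\le\log^2n/(hn)\}$. By Chebyshev's inequality, with probability tending to 1, $|\mathcal H|$ has order $\log^2n/h$ for all $O(\log n)$ values of $h$. By (6), the probability that no $i\in\mathcal H$ has $0<z_i<h$ and $a_i\ge\eta$ is then at most $\exp(-c\log^2n)$. Such an index has $w_i\ge\eta^2h/\log^2n$. Under (13), we also have $w(\mathbb R)\le CM\le C\log n$.

Fix $i\in\mathcal H$, and condition on $a_i\ge\eta$ and on the data of all other indices. By (16), the values $z_i\in(0,h)$ for which $\mathcal E$ occurs lie in an interval of length $Ch/\log^8n$. Using (5) and summing over $\mathcal H$ gives probability at most $C/\log^6n$. Summing over patterns and values of $h$ gives $C/\log n$. The case $\alpha_k\le-h$ is symmetric. Taking the largest admissible $h\le\rho_k$ proves (15).

*Test set 4.* Here we use the randomness of $t=\lambda^*$, whose density is at most $1/20$. Given $t$, each $z_i$ with $i\ne J$ has density $1/20$ on $[-10-t,\,9-t]$ and an atom of mass $1/20$ at 0. The mean of this law on a bracket inside its support is

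$$\Psi(\alpha,\beta)=\frac{\beta^2-\alpha^2}{2(1+\beta-\alpha)}\in(\alpha/2,\beta/2).$$

Its partial derivatives are

$$\Psi_\alpha=\frac{\Psi-\alpha}{1+\beta-\alpha},\qquad\Psi_\beta=\frac{\beta-\Psi}{1+\beta-\alpha}.$$

Define a limiting run by $\bar\alpha_1=-10-t$, $\bar\beta_1=9-t$, and $\bar e_k=\Psi(\bar\alpha_k,\bar\beta_k)$, with the usual bracket update. Write $\partial=-d/dt$. We claim that the values of $t$ producing a given pattern form an interval, on which

$$\partial\bar\alpha_k\ge|\bar\alpha_k|/19,\qquad\partial\bar\beta_k\ge\bar\beta_k/19.$$

This holds for $k=1$. If it holds for $k$, then

$$\partial\bar e_k\ge\frac{\bar\alpha_k^2+\bar\beta_k^2}{38(1+\bar\beta_k-\bar\alpha_k)}>\frac{|\bar e_k|}{19}.$$

So $\bar e_k$ is strictly monotone on the interval, and the claim holds for $k+1$.

Consequently $\partial\ln(\bar\beta_k/|\bar\alpha_k|)\ge2/19$. Summing over patterns, the set of $t$ for which some $|\ln(\bar\beta_k/|\bar\alpha_k|)|$ is at most $\log^{-5}n$ has measure at most $19/\log n$. Outside this set,

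$$|\bar e_k|\ge c\bar\rho_k^{\,2}/\log^5n.\tag{17}$$

It remains to compare the two runs. The empirical distribution function of $m$ i.i.d. variables deviates from the true one by more than $s$ with probability at most $2\exp(-2ms^2)$ [Massart 1990]. Take $s=n^{-2/5}$. Every bracket has mass at least $1/20$, so (14) gives

$$|e_k-\Psi(\alpha_k,\beta_k)|\le Cn^{-2/5}$$

for all $k$, with probability tending to 1. Here an infinite end is replaced by $\bar\alpha_1$ or $\bar\beta_1$, whose modulus is at least $c$ for $t\in I$.

The partial derivatives of $\Psi$ are positive with sum at most 1. Hence, as long as the earlier signs agree, the two runs differ by at most $Ckn^{-2/5}$. If also $\rho_k\ge n^{-1/8}$, then $\bar\rho_k\ge c\min\{\rho_k,1\}$, and the right side of (17) is of larger order than $kn^{-2/5}$. So the next signs agree too, and (15) follows by induction. □

**Proof of Theorem 6.1.** Only the lower bounds for the default start remain. For $k\le k^*$ we have $\rho_k\ge c/\log n$, so (15) gives $|e_k|\ge G^{-2}$. Both ends of the bracket therefore have modulus at least $G^{-2}$ at iteration $k^*+1$.

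Let $g_1>g_2>\cdots$ be the positive errors after iteration $k^*$. Since $\rho_k\ge\beta_k$, (15) gives $g_j/G\ge G^{-3\cdot2^j}$ by induction, up to and including the first $j$ with $g_j<n^{-1/8}$. Such a $j$ exists, because $e_K=0$ and (15) force $\rho_K<n^{-1/8}$. It satisfies

$$j\ge\log\log n-\log\log\log n-C.$$

The same count applies to the negative errors. Together with Lemma 5.2, this gives

$$K\ge\log M+2\log\log n-2\log\log\log n-C.\qquad\square$$

## 7. WHEN TO SWITCH TO THE HEAP

When the diagonal has zero entries, NAPHEAP leaves the number of initial iterations to the user [Davis et al. 2016, Section 5]. The preceding estimates suggest a rule: run Algorithm 1 until at most $n/\log n$ break points lie in $\lambda^*+(\alpha_k,\beta_k)$, and then use the heap.

We use the cost model of that paper. Iteration $k$ costs order $|\mathcal F_k|$, which also covers counting the break points. A heap search that crosses $l$ of $m$ break points costs order $m+l\log m$.

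PROPOSITION 7.1. *In the model of Section 3, the following hold typically.*

(1) *For any diagonal and every start, the hybrid method costs $O(n\log\log n)$.*

(2) *Suppose that $\lceil n/2\rceil$ diagonal entries are 0 and the rest are $\bar d$. Then Algorithm 1 alone has cost of order $n\log n$ from every start. So does the heap search alone, from a guess chosen independently of the instance.*

PROOF. *Part 1.* The heap phase costs $O(n)$, so it suffices to bound the number of iterations. Let $r=\xi/(\Lambda\log n)$, with $\xi$ small and $\Lambda$ large. If $r<1/M$, then $M\le C\log n$, and Theorem 4.1 gives $K\le C\log\log n$.

Otherwise, Lemma 4.4 and (10) show that typically at most $C\log\log n$ iterations have $\rho_k\ge\Lambda r$. The break points of the indices $i\ne J$ have bounded densities. By Markov's inequality, at most $n/\log n$ break points lie within $\Lambda r$ of $\lambda^*$, except with probability $C\xi$. The switch therefore occurs once $\rho_k<\Lambda r$, if not earlier.

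*Part 2.* Theorem 5.1 gives $K=\log n+O(1)$. By (6), typically at least $cn$ indices have $z_i=0$, and these are never fixed. This proves the first assertion. Since $\lambda^*$ has a bounded density under $\mathbb Q$, an independent guess is typically at distance at least $c$ from it. By (6), order $n$ break points then lie in between. □

Median search [Brucker 1984] has a better asymptotic bound. The proposition shows that the hybrid can be asymptotically faster than both of its components.

## 8. CONCLUSIONS

On random problems whose multiplier lies in a regular interval, variable fixing has two phases. The first converges linearly and lasts order $\log M$ iterations, where $M$ measures the small and zero diagonal entries. Under (13) this phase is essentially bisection, whatever the starting guess. In the second phase, each end of the bracket converges essentially quadratically.

An accurate guess settles only one end of the bracket. Asymptotically, it saves half of the iterations on test set 4, when $-10<\lambda^*<9$, and one third on test set 1. This agrees qualitatively with the small saving reported in [Davis et al. 2016]. We have not estimated the additive constants, which matter at practical problem sizes, and we have not determined the coefficient of $\log M$ for diagonals that violate (13).
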